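# Optimal number of evaluations for determining the global minimum of a high-order random cost function using polynomially many selections per run

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection and crossover have been proposed as a way to find an approximate global minimum of a random function of $N$ bits with $\lambda^N$ evaluations, where $\lambda<2$. This work determines the best possible $\lambda$ for the $K$-th order cost function with independent, identically distributed Gaussian coefficients, in the limit $N\to\infty$ followed by $K\to\infty$. A search consists of any number of runs that do not communicate, and only evaluations of the cost function are counted. A run makes at most $N^{\alpha K}$ selections, where $0\le\alpha\le1$. Each selection returns the best member of a pool, which may be exponentially large and may be built from the earlier winners in any way. It is proved that the optimal base is
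$$\lambda=2\rho^{\rho}(1-\rho)^{1-\rho},\qquad\text{where}\quad 4\rho(1-\rho)=\alpha .$$
The same formula holds when each run is an arbitrary algorithm that makes $N^{\alpha K}$ exact evaluations. In particular, no combination of crossover, mixtures of parents, and gradient descent keeps $\lambda$ away from 2 with $N^{o(K)}$ selections per run. The lower bound rests on a limit to the variety of favorable offspring. Any $N^{\alpha K}$ bits of information about the cost function predict an appreciably low cost for at most as many states, to leading exponential order, as lie in a Hamming ball of radius $\rho N$.

## 1 Introduction

An evolving population tests many individuals and retains few. What it learns about its environment is carried by the survivors, from which it must produce offspring that are both favorable and varied. This work asks how the number of selected individuals limits the speed of a global search.

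Isomura [1] studied selection and crossover on random polynomials of $N$ binary variables. Two parents are selected from random pools, the best of their offspring is selected, and the procedure is repeated. A heuristic calculation gives a cost of $\lambda^N$, where $2-\lambda$ is of order $2^{-K}$ for the $K$-th order cost function. The acceleration is attributed to offspring that have a lower mean cost while keeping their variety. That work also argues that two parents are better than many, and it leaves open the cost of combining crossover with gradient descent.

Faster searches are known for related problems. Following the quantum algorithm of Dalzell et al. [2], Le Gall and Tamaki [3] search the neighborhoods of favorable random states. This saves order $(\log K)/K$ in the exponent for homogeneous polynomials whose favorable states are exponentially rare. Lincoln and Yedidia [4] used the same principle for random satisfiability. Lower bounds for spin glasses are known for particular dynamics [5, 6], for algorithms that depend stably on the coefficients [7], and for models on trees [8]. They do not give the optimal $\lambda$ in the present problem. Closest in spirit is the trade-off of Brandenberger, Doron-Arad, and Mossel [9] between the size of the retained pool and the number of queries. That result concerns parity learning, as does the memory bound of Raz [10].

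This work gives matching upper and lower bounds on the number of evaluations, for searches that restart after at most $N^{\alpha K}$ selections. In the limit of large $N$ and then large $K$, the optimal base follows an explicit curve from $\lambda=2$ at $\alpha=0$ to $\lambda=1$ at $\alpha=1$ (Theorem 3). The main difficulty is the lower bound (Theorem 2), because a run may examine exponentially many states and its way of producing offspring is unrestricted. It is obtained from a bound on the number of states that any short description of the cost function can predict to be favorable (Theorem 1).

## 2 Methods

### 2.1 System and cost function

Let $X=\{-1,1\}^N$ and $x_S=\prod_{i\in S}x_i$. The $K$-th order cost function of [1] is
$$F(x)=\sum_{1\le|S|\le K}a_Sx_S,\qquad a_S\sim\mathcal N[0,1/D]\ \text{independently},\qquad D=\sum_{j=1}^K\binom Nj .$$
We call $H=-F/\sqrt N$ the fitness and write $\bar x=x/\sqrt N$. Unless stated otherwise, asymptotic notation refers to $N\to\infty$ with $K$ and all other parameters fixed. Logarithms are natural. Tensors carry the Euclidean norm, and $P[u^i]$ denotes a symmetric tensor $P$ with $i$ slots contracted against the vector $u$. Supplementary Table S1 lists the notation.

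It is convenient to generate the leading coefficients from a tensor $J\in(\mathbb R^N)^{\otimes K}$ with independent standard Gaussian entries. For $|S|=K$, let $-\sqrt{D\,K!}\,a_S$ be the sum of the entries of $J$ indexed by the orderings of $S$. Let $G$ be the standard Gaussian vector consisting of $J$ and the numbers $\sqrt D a_S$ with $|S|<K$.

For any vector $v$ of the same dimension as $G$, let $H_v$ be the fitness obtained by putting $v$ in place of $G$. Let $T_v$ be the symmetrization of the $J$-part of $v$, divided by $\sqrt N$. Both are linear in $v$. The variables $H(x)$ and $T_G[\bar x^K]$ have variance $1/N$ and correlation $\binom NK\sqrt{K!/(DN^K)}=1-O(1/N)$. Hence, uniformly in $x$ and $x'$,
$$\mathrm{Var}\big[H(x)-T_G[\bar x^K]\big]=O(N^{-2}),\qquad N\,\mathbb E[H(x)H(x')]=\langle\bar x,\bar x'\rangle^K+o(1).\tag{1}$$

Let $h$ be the binary entropy function. A $\pm1$ variable with variance $\beta$ has entropy
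$$s(\beta)=h\Big(\frac{1-\sqrt{1-\beta}}2\Big)=\log2-\sum_{l\ge1}\frac{(1-\beta)^l}{2l(2l-1)} .$$
This function is continuous, concave, and strictly increasing on $[0,1]$. Let $\Sigma_\beta(y)$ be the Hamming sphere about $y$ of radius $\lfloor N(1-\sqrt{1-\beta})/2\rfloor$. It contains $e^{Ns(\beta)+o(N)}$ states.

### 2.2 Selections, runs, and computational cost

A *selection* presents a nonempty list of at most $2^N$ entries. A longer list would cost more than exhaustive search. Each entry consists of a state $x$ and two real numbers $c,c'$, and has the score $cF(x)+c'$. The answer is the position of the lowest score, with ties resolved in favor of the first position. Each entry costs one evaluation.

A *run with $n$ selections* makes at most $n$ selections. Each list, and the decision to stop, may depend arbitrarily on the earlier answers and on a random seed independent of $F$. We also consider *runs with $n$ exact evaluations*, which adaptively choose at most $n$ states and receive their real-valued costs.

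A *search* consists of a prescribed number of runs on the same $F$ that do not share answers. Its *computational cost* $M$ is the expected total number of evaluations. It *finds* a state if some run evaluates that state.

The algorithm of [1] makes three selections per run, and its version with $n$ parents makes $n+1$. A step of gradient descent is one selection among a state and its neighbors. A Metropolis step is one selection with a random offset $c'$. Entries with $c=0$ allow comparisons with thresholds, so a cost can be read by bisection at one selection per bit.

### 2.3 Number of approximate global minima

Put $\theta_*=\sqrt{2\log2}$. For large $K$, the level sets of $H$ resemble those of the random energy model [11]. We derive the two standard facts that will be needed.

Fix $0<\theta<\theta_*$ and $\kappa>0$. We may assume $\kappa<\log2-\theta^2/2$. Choose $\zeta<1$ so that, for large $N$, each $x$ has $|\langle\bar x,\bar x'\rangle|>\zeta$ for at most $e^{\kappa N/4}$ states $x'$. By greedy choice and (1), every $\Omega\subseteq X$ has a subset of at least $|\Omega|e^{-\kappa N/4}$ states whose fitnesses have pairwise correlations at most $c_K=2\zeta^K$.

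Divide $X$ into blocks of size $\lceil e^{N(\theta^2/2+\kappa/2)}\rceil$, discarding a remainder. Slepian's inequality [12] states that raising the correlations of centered Gaussian variables with fixed variances makes their maximum stochastically smaller. Compare the above subset of a block with variables whose correlations all equal $c_K$. With probability $1-o(1)$, the maximum in the block is at least
$$\sqrt{(1-c_K)(\theta^2+\kappa/2)}-o(1),$$
which exceeds $\theta$ when $K$ is large. By Markov's inequality, at least half of the blocks then contain a state with $H\ge\theta$, with probability $1-o(1)$.

Next, suppose that $s(\beta)<\theta^2/2$, and fix an integer $\ell$ with $\ell(\theta^2/2-s(\beta))>1$. If a sphere $\Sigma_\beta(y)$ contains more than $e^{\kappa N}$ states with $H\ge\theta$, it contains $\ell$ such states with correlations at most $c_K$. For a fixed choice of these states, the sum of the fitnesses has variance at most $\ell(1+\ell c_K)/N$. The probability that this happens for some $y$ is therefore at most
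$$2^N\exp\Big(\ell Ns(\beta)-\frac{\ell N\theta^2}{2(1+\ell c_K)}+o(N)\Big),$$
which tends to zero when $K$ is large. This proves the following.

**Lemma 1: level sets.** *Fix $0<\theta<\theta_*$, $\kappa>0$, and $\beta$ with $s(\beta)<\theta^2/2$. For every sufficiently large $K$, with probability $1-o(1)$:*

*(a) at least $2^Ne^{-N(\theta^2/2+\kappa)}$ states have $H\ge\theta$;*

*(b) no sphere $\Sigma_\beta(y)$ contains more than $e^{\kappa N}$ of these states.*

## 3 Theory on the optimal computational cost of searches based on selection

In Sections 3.1 and 3.2, fix $K\ge10$, an integer $1\le k<K$, a number $0<\beta<1$, and
$$\epsilon>\epsilon_0\equiv2K^{3/2}\sqrt{\mathrm{Prob}[\mathrm{Bin}(K,\beta)\le k]} .\tag{2}$$
When $\beta>k/K$, Hoeffding's inequality gives $\epsilon_0\le2K^{3/2}e^{-K(\beta-k/K)^2}$.

### 3.1 Variety of the states predicted to be favorable

Suppose that some information $\omega$ about $F$ is available. The predicted fitness $\mathbb E[H(x)\mid\omega]$ equals $H_v(x)$, where $v=\mathbb E[G\mid\omega]$. We will bound the number of states with $H_v(x)>\epsilon$.

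Whatever $\omega$ is, $v$ inherits several bounds from $G$. For large $N$, with probability at least $1-e^{-6N}$, the tensor $T=T_v$ has the following properties (Supplementary Methods S1).

**(R1)** For all $x\in X$, $\ |H_v(x)-T[\bar x^K]|\le N^{-1/4}$.

**(R2)** For all unit tensors $Y,Z$ of orders $r,a\ge0$ with $r+a\le K$, and all unit vectors $u_i$,
$$|\langle T,\,Y\otimes Z\otimes u_1\otimes\dots\otimes u_{K-r-a}\rangle|\le2K\,N^{(\max(r,a,1)-1)/2}.$$

**(R3)** For all orthonormal $u,u'$ and all $0\le j\le K$, $\ |T[u^{K-j},u'^{\,j}]|\le2K\binom Kj^{-1/2}$.

The norms in (R2) are of the kind used for Gaussian chaoses by Latała [13]. Given a sequence $b_N=o(N^{k+1})$, call $v$ *regular* if it satisfies (R1)–(R3) and $\|v\|^2\le b_N$.

The argument is now deterministic in $v$. Suppose that, for some $\gamma>0$ and infinitely many $N$, there is a regular $v$ for which
$$A=\{x:H_v(x)>\epsilon\}\quad\text{satisfies}\quad|A|\ge e^{N(s(\beta)+\gamma)}.$$
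We construct a distribution on $A$ under which the mean of $H_v$ is at most $\epsilon_0+o(1)$, which is a contradiction.

**A distribution with a stable mean.** This step is in the spirit of the low-entropy decompositions of measures in [14–16]. For a distribution $\nu$ on $A$, let $m_\nu$ be the mean of $\bar x$ and $\mathrm{Ent}(\nu)$ the entropy. Let $\mu$ maximize
$$\mathrm{Ent}(\nu)+\gamma N\|m_\nu\|^2 .$$
Until Lemma 2, $x$ is drawn from $\mu$. Put $m=m_\mu$, $Q=\|m\|^2$, and $w=\bar x-m$. Then $\|w\|\le2$ and $\mathbb E\|w\|^2=1-Q$. Comparison with the uniform distribution on $A$, subadditivity of entropy, and concavity of $s$ give
$$Ns(\beta)\le\log|A|-\gamma N\le\mathrm{Ent}(\mu)\le\sum_is(\mathrm{Var}[x_i])\le Ns(1-Q).$$
Therefore
$$1-Q\ge\beta.\tag{3}$$

The maximizer has full support, because entropy has infinite slope at the boundary. The Lagrange condition gives $\mu(x)\propto e^{2\gamma N\langle m,\bar x\rangle}$. For every $\nu$ on $A$, this formula and the maximality of $\mu$ yield
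$$\mathrm{KL}(\nu\|\mu)=\mathrm{Ent}(\mu)-\mathrm{Ent}(\nu)+2\gamma N\langle m,m-m_\nu\rangle\ \ge\ \gamma N\|m_\nu-m\|^2 .$$
Apply this to the conditional law of $x$ given any observation $y$, and average. With $I$ denoting mutual information,
$$\mathbb E\big\|\mathbb E[w\mid y]\big\|^2\le\frac{I(x;y)}{\gamma N}.\tag{4}$$

We expand the predicted fitness about the interior point $m$, as is done for spin glasses in [17]:
$$T[\bar x^K]=\sum_{j=0}^K\binom KjT[m^{K-j},w^j].\tag{5}$$

**Terms with $j\le k$.** Write $m=\sqrt Q\,u$ for a unit vector $u$. Taking for $y$ the bit that records whether $\langle u,w\rangle\ge0$, inequality (4) gives
$$\mathbb E|\langle u,w\rangle|\le\sqrt{\log2/(\gamma N)}.$$
By (R2) with $r=a=0$, we may thus replace $w$ in (5) by its component $w^\perp$ orthogonal to $u$, with an expected error $o(1)$. Moreover, $\|w^\perp\|^2=1-(\sqrt Q+\langle u,w\rangle)^2=1-Q+o(1)$ in probability. Hence (R3) gives
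$$\sum_{j\le k}\binom Kj\mathbb E\,T[m^{K-j},w^j]\le2K\sum_{j\le k}\sqrt{\binom KjQ^{K-j}(1-Q)^j}+o(1)\le\epsilon_0+o(1).\tag{6}$$
The last step uses the Cauchy–Schwarz inequality, $k+1\le K$, and (3).

**Terms with $j>k$.** The coordinates of $w$ may have strong higher-order dependence, so these terms need not vanish merely because $\mathbb Ew=0$. We use the following consequence of (4), derived in Supplementary Methods S2.

> **Criterion.** Let $P$ be a deterministic symmetric tensor, depending on $N$, of fixed order $d\ge1$. Suppose that
> $$\mathbb E\|P[w^{d-1}]\|^2=O(1),\qquad \mathbb E\|P[w^{d-i}]\|^2=o(N^{i-1})\quad(2\le i\le d).\tag{7}$$
> Then $\mathbb E\,P[w^d]\to0$.

Fix $j>k$. For $1\le r\le j$, let $U_r=T[m^{K-j},w^{j-r}]$, a tensor of order $r$. We show by descending induction that
$$\mathbb E\|U_r\|^2=o(N^{r-1})\qquad(2\le r\le j).\tag{8}$$
For $r=j$, this follows from $\|U_j\|^2\le\|T\|^2\le b_N/N=o(N^k)$.

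Let $2\le r<j$, and assume (8) for all larger indices. View $U_{r+a}$ as a matrix with $N^r$ rows and $N^a$ columns. By (R2), uniformly in $x$,
$$\|U_{r+a}\|_{\rm op}=O\big(N^{(\max(r,a)-1)/2}\big),\qquad\|U_r\|=O\big(N^{(r-1)/2}\big).\tag{9}$$
The function $N^{-(r-1)}\|U_r\|^2$ is a homogeneous polynomial in $w$ of degree $d=2(j-r)$. Let $P$ be its symmetric tensor. Then $P[w^{d-i}]$ is a convex combination of index permutations of the tensors
$$V_{ab}=N^{-(r-1)}\,U_{r+a}^{\mathsf T}U_{r+b},\qquad a+b=i,\quad0\le a,b\le j-r .$$
Write $z_+=\max(z,0)$. We bound these tensors using $\|U_{r+a}^{\mathsf T}U_{r+b}\|\le\|U_{r+a}\|_{\rm op}\|U_{r+b}\|$.

* If $a,b\ge1$, then (9) and the induction hypothesis give $\mathbb E\|V_{ab}\|^2=o(N^{(a-r)_++b})$. This is $o(N^{i-1})$, since $(a-r)_+\le a-1$.
* If $b=0$, then (9) gives $\|V_{i0}\|^2=O(N^{(i-r)_+})$. This is $O(1)$ for $i=1$. Since $r\ge2$, it is $O(N^{i-2})$ for $i\ge2$. The case $a=0$ is symmetric.

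Thus $P$ satisfies (7), and the criterion proves (8) for $r$. This completes the induction.

Finally, apply the criterion to $P=U_j$. The first condition in (7) holds by (R2), and the others are (8). We obtain $\mathbb E\,T[m^{K-j},w^j]\to0$ for every $j>k$.

Together with (5), (6), and (R1), this gives $\mathbb EH_v(x)\le\epsilon_0+o(1)$, although $H_v>\epsilon$ on $A$. This contradiction proves the following.

**Lemma 2: favorable states of a regular vector.** *Under (2), and for a given sequence $b_N=o(N^{k+1})$, uniformly over regular $v$,*
$$|\{x:H_v(x)>\epsilon\}|\le e^{Ns(\beta)+o(N)}.$$

Now suppose that $\omega$ takes at most $e^B$ values. If a value has probability $p$, then Jensen's inequality shows that the corresponding $v$ satisfies
$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,G\rangle}\mid\omega]\le e^{\|v\|^2/2}/p .$$
The values with $p<e^{-B-6N}$ have total probability at most $e^{-6N}$. For all other values, $\|v\|^2\le2B+12N$. Taking $b_N=2B+12N$ gives the first theorem.

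**Theorem 1: variety of the states predicted to be favorable.** *Let $K\ge10$, $1\le k<K$, and $0<\beta<1$, and let $\epsilon$ satisfy (2). Let $\omega$ be any function of $F$ with at most $e^B$ values, where $B=o(N^{k+1})$. For large $N$, with probability at least $1-e^{-5N}$,*
$$\big|\{x:\mathbb E[F(x)\mid\omega]<-\epsilon\sqrt N\}\big|\le e^{Ns(\beta)+o(N)} .$$
*For a given sequence $B$, the bound is uniform in $\omega$.*

### 3.2 Lower bound on the computational cost

We first note that a state is unlikely to be much better than predicted, provided that the available information confines $G$ to a convex set.

Let $\mathcal C$ be convex with positive probability, and let $u$ be a unit vector. Prékopa's theorem [18] states that marginals of log-concave functions are log-concave. Hence $\psi(\tau)=\log\mathrm{Prob}[G+\tau u\in\mathcal C]$ is concave, and
$$\mathbb E[e^{\tau\langle u,G\rangle}\mid G\in\mathcal C]=e^{\tau^2/2+\psi(\tau)-\psi(0)}\le e^{\tau^2/2+\tau\psi'(0)} .$$
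The equality also shows that $\psi'(0)$ is the conditional mean of $\langle u,G\rangle$. Since $\sqrt NH(x)$ has the form $\langle u,G\rangle$, Chernoff's bound gives, for $\theta\ge\epsilon$,
$$\mathbb E[H(x)\mid G\in\mathcal C]\le\epsilon\quad\Longrightarrow\quad\mathrm{Prob}[H(x)\ge\theta\mid G\in\mathcal C]\le e^{-N(\theta-\epsilon)^2/2}.\tag{10}$$

**Runs with selections.** Consider a run with $n=o(N^k)$ selections, and fix its seed. Scan each list one entry at a time, padding with idle steps so that there are $n$ stages of $2^N$ steps. Let $\omega_t$ record the answers of the completed selections and the position of the best entry scanned so far in the current list. Earlier leaders of that list are not recorded. The record has three properties.

1. It takes at most $(2^N+1)^n=e^{o(N^{k+1})}$ values.
2. Each value corresponds to a convex set of $G$, because the recorded answers determine the lists and each winner is specified by linear inequalities.
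3. The value of $\omega_{t-1}$ determines whether step $t$ is idle and which state is scanned. It leaves at most two possibilities for $\omega_t$.

Let $A_t=\{x:\mathbb E[H(x)\mid\omega_t]>\epsilon\}$. Then $A_0$ is empty, and an idle step leaves $A_t$ unchanged. By property 1 and Theorem 1, there is $W=e^{Ns(\beta)+o(N)}$ such that $|A_t|\le W$ for all $t$, except with probability $n2^Ne^{-5N}$.

For a non-idle step, define a set $C_t$ from $\omega_{t-1}$ alone. Take the scanned state, together with each possible next set $A_t$ whose size is at most $W$, and remove the members of $A_{t-1}$. By property 3, $|C_t|\le2W+1$.

If $|A_t|\le W$ for all $t$, every state found by the run lies in some $C_t$. Indeed, suppose that $x$ is scanned at step $t$. If $x\notin A_{t-1}$, then $x\in C_t$. Otherwise, $x\in C_{t'}$ at the first step $t'$ with $x\in A_{t'}$.

By property 2, inequality (10) applies to every $x\in C_t$, conditionally on $\omega_{t-1}$. Let $M'$ be the expected number of non-idle steps. Summing over $t$, the probability that the run finds a state with $H\ge\theta$ is at most
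$$M'(2W+1)\,e^{-N(\theta-\epsilon)^2/2}+n2^Ne^{-5N}.\tag{11}$$
We may assume $M'\ge1$, since otherwise this seed leads to no evaluation. For $\theta\le2$, the second term is then smaller than the first.

**Runs with exact evaluations.** Let $n=o(N^{k+1})$, fix the seed, and let $\omega_t$ consist of the first $t$ answers. Conditionally on $\omega_t$, the vector $G$ is Gaussian with covariance at most the identity, so the tail bound in (10) still holds. Its conditional mean satisfies
$$v_t=v_{t-1}+\xi_te_t .$$
Here $e_t$ is determined by the past and is either zero or a unit vector orthogonal to the earlier ones. The variable $\xi_t$ is standard Gaussian and independent of the past. Since $\mathbb Ee^{\xi_t^2/4}=\sqrt2$, we have $\sum_t\xi_t^2\le b_N\equiv2n+24N$ except with probability $e^{-6N}$. Thus all the $v_t$ are regular, except with probability $(n+1)e^{-6N}$.

Given the past, a regular value of $v_t$ requires $|\xi_t|\le\sqrt{b_N}$. Divide this range into unit intervals. Within one interval, $H_{v_t}(x)$ varies by at most $N^{-1/2}$. In each interval that contains a regular value, apply Lemma 2 to one such value, with a threshold strictly between $\epsilon_0$ and $\epsilon$. It follows that the union of the sets $A_t$ over all regular next values has size at most $e^{Ns(\beta)+o(N)}$. Using this union to define $C_t$ gives (11) again.

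In both cases, averaging over the seed and summing over the runs gives the second theorem.

**Theorem 2: lower bound on the computational cost.** *Let $K\ge10$, $1\le k<K$, and $0<\beta<1$. Let $\epsilon$ satisfy (2), and let $\epsilon\le\theta\le2$. Consider a search of cost $M$ with $n=o(N^k)$ selections per run, or with $n=o(N^{k+1})$ exact evaluations per run. The probability that it finds a state with $F\le-\theta\sqrt N$ is at most*
$$M\exp\Big(N\Big[s(\beta)-\frac{(\theta-\epsilon)^2}2+o(1)\Big]\Big).$$

### 3.3 A search that attains the bound

Fix $0<\theta\le\theta_*$. If $\theta<\theta_*$, call a state a *target* when $H\ge\theta$. If $\theta=\theta_*$, the target is the exact global minimum of $F$. Let $1\le k\le K$ depend on $K$, with $k/K\to\alpha$ as $K\to\infty$.

Choose $\beta\in\{0\}\cup(0,\alpha)$ with $s(\beta)<\theta^2/2$. Then choose $0<\kappa<\theta/3$ with $s(\beta)<(\theta-3\kappa)^2/2$. We show that polynomially many evaluations near a state $y$ predict the fitness on the whole sphere $\Sigma_\beta(y)$.

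For $x\in\Sigma_\beta(y)$, put $q=\langle\bar x,\bar y\rangle$, so that $1-q^2\to\beta$. Define
$$\hat H_y(x)=\sum_{|R|<k}q^{K-|R|}\,\partial_RH(y)\prod_{i\in R}(x_i-qy_i).\tag{12}$$
The partial derivatives of the multilinear polynomial $H$ are
$$\partial_RH(y)=2^{-|R|}y_R\sum_{R'\subseteq R}(-1)^{|R'|}H(y^{R'}),$$
where $y^{R'}$ is $y$ with the coordinates in $R'$ flipped. Thus (12) uses only the $O(N^{k-1})$ states within distance $k-1$ of $y$.

To compute the error, we may take $y=(1,\dots,1)$ by symmetry. Put $z_i=x_i-q$. For $|S|=K$, expanding $x_S=\prod_{i\in S}(q+z_i)$ shows that the coefficient of $-a_S/\sqrt N$ in $H(x)-\hat H_y(x)$ is
$$\sum_{R\subseteq S,\ |R|\ge k}q^{K-|R|}z_R .$$
The sets with $|S|<K$ have bounded coefficients and form a fraction $O(1/N)$ of all sets. For a uniformly random ordered $K$-set, the values $z_i$ converge in law to independent bounded variables with mean zero and variance $\beta$. Therefore
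$$N\,\mathrm{Var}\big[H(x)-\hat H_y(x)\big]\to\sum_{j\ge k}\binom Kj(1-\beta)^{K-j}\beta^j=\mathrm{Prob}[\mathrm{Bin}(K,\beta)\ge k].$$
By the choice of $\beta$, this limit tends to zero as $K\to\infty$. For large $K$, a union bound over at most $4^N$ pairs $(x,y)$ shows that all the errors are at most $\kappa/2$, with probability $1-o(1)$.

The evaluated fitnesses enter (12) with coefficients of total absolute value $O(N^{k-1})$. Also, $\max|H|\le2$ with probability $1-o(1)$. Reading each fitness to precision $N^{-k}$ therefore takes $O(\log N)$ comparisons and keeps all the errors below $\kappa$.

A run now proceeds as follows.

1. Draw $y$ uniformly, and read the fitness of each state within distance $k-1$.
2. Without further evaluations, form $L(y)=\{x\in\Sigma_\beta(y):\hat H_y(x)\ge\theta-2\kappa\}$.
3. If $L(y)$ is nonempty, evaluate a uniformly random member.

This takes $O(N^{k-1}\log N)$ evaluations. For large $N$, it is a run with $N^k$ selections, and it can also be performed with $N^k$ exact evaluations.

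Let $K$ be large. With probability $1-o(1)$, Lemma 1(a) shows that every target has $H\ge\theta-\kappa$ and that there are at least $2^Ne^{-N(\theta^2/2+\kappa)}$ targets. The latter bound is trivial when $\theta=\theta_*$. Hence $L(y)$ contains every target in $\Sigma_\beta(y)$. All members of $L(y)$ have $H\ge\theta-3\kappa$, so Lemma 1(b) gives $|L(y)|\le e^{\kappa N}$ for every $y$.

For such an $F$, step 3 chooses each given target with probability at least $2^{-N}e^{N(s(\beta)-\kappa-o(1))}$. A run thus succeeds with probability at least
$$\exp\Big(-N\Big[\frac{\theta^2}2-s(\beta)+2\kappa+o(1)\Big]\Big).$$
Independent repetitions find a target with probability $1-o(1)$, at a cost of at most $e^{N(\theta^2/2-s(\beta)+3\kappa)}$. The infimum of this exponent over the allowed $\beta$ and $\kappa$ is $(\theta^2/2-s(\alpha))_+$.

Conversely, let $\alpha<1$, and apply Theorem 2 with $k+1$ in place of $k$ and any $\beta\in(\alpha,1)$. Since $\epsilon_0\to0$ as $K\to\infty$, success with probability bounded away from zero requires a limiting exponent of at least $\theta^2/2-s(\beta)$. For the exact minimum, use Lemma 1(a) to apply this bound at every level below $\theta_*$. Now let $\beta\downarrow\alpha$. For $\alpha=1$, the exponent above is zero and no converse is needed. This establishes the main result.

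**Theorem 3: optimal computational cost.** *Fix $0<\theta\le\theta_*$. Let $\lambda(K,k,\theta)$ be the infimum of those $\lambda\ge1$ such that, for all large $N$, some search with $N^k$ selections per run and cost at most $\lambda^N$ finds a target with probability at least $1/2$. If $K\to\infty$ with $1\le k\le K$ and $k/K\to\alpha$, then*
$$\log\lambda(K,k,\theta)\to\Big(\frac{\theta^2}2-s(\alpha)\Big)_+ .$$
*In particular, for the exact global minimum,*
$$\lambda\to2\rho^\rho(1-\rho)^{1-\rho},\qquad\rho=\frac{1-\sqrt{1-\alpha}}2 .$$
*The same limits hold with $N^k$ exact evaluations per run.*

## 4 Numerical values and consequences

The limit in Theorem 3 takes the following values for the global minimum.

| $\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|
| $\lambda$ | 2 | 1.775 | 1.564 | 1.319 | 1.140 | 1.052 | 1 |

The left endpoint is the cost of random search. The right endpoint corresponds to learning essentially all the coefficients.

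**Gradient descent with crossover.** Suppose that a run combines any crossovers, mixtures, and local search steps, with $o(N^k)$ selections in total and $k$ independent of $K$. Take $\beta=6(\log K)/K$. As $K\to\infty$,
$$\mathrm{Prob}[\mathrm{Bin}(K,\beta)\le k]\le(k+1)(6\log K)^k(1-\beta)^{K-k}=K^{-6+o(1)},$$
so $\epsilon=1/K$ satisfies (2). Since $s(\beta)=O((\log K)^2/K)$, Theorem 2 bounds the probability of reaching a fixed level $0<\theta\le2$ by
$$M\exp\Big(-N\Big[\frac{\theta^2}2-O\Big(\frac{(\log K)^2}K\Big)\Big]\Big).$$
Thus the combination proposed at the end of [1], with a polynomial number of steps of fixed degree, improves the exponent of random search by at most $O((\log K)^2/K)$.

**Mean and variety of offspring.** A crossover of two unrelated parents is uniform on about $2^{N/2}$ states. Consider any other rule that makes at most $N^{0.39K}$ selections and then draws an offspring $z$, giving no state a probability above $2^{-N/2+o(N)}$. Since $s(0.391)<\frac12\log2$, Theorem 1 shows that the predicted fitness of $z$ is at most $\epsilon$ with probability $1-o(1)$. Here $\epsilon$ decays exponentially as $K\to\infty$. As $\mathbb E\max_xH(x)^2=O(1)$, it follows that $\mathbb EH(z)\le\epsilon+o(1)$. The exponentially small improvement of the mean found in [1] is therefore shared by every such rule.

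## 5 Discussion and conclusion

For the $K$-th order Gaussian cost function with large $K$, the optimal exponent of a restarted search is determined by the number of selections in one run. Whether offspring have two parents or several does not affect the limit. Exponentially large pools do not affect it either, since the optimum is attained by runs of polynomial cost. The condition $4\rho(1-\rho)=\alpha$ has a direct reading. If each offspring bit has variance $\beta$, the fitness about the offspring mean is dominated by interactions of order about $\beta K$. Predicting these requires about $N^{\beta K}$ bits.

The results have three limitations. First, they count evaluations rather than running time, and forming $L(y)$ by enumeration takes exponential time. Second, Theorems 1 and 2 hold at fixed $K$, but the upper and lower bounds are shown to meet only as $K\to\infty$. Third, algorithms that retain exponentially many selected states, or that pass information between unlimited numbers of runs, are not covered. Some restriction of this last kind is necessary, because $O(N^K)$ shared evaluations determine $F$.

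## References

[1] T. Isomura. Computational cost for determining an approximate global minimum using the selection and crossover algorithm. arXiv:1905.10017, 2019.

[2] A. Dalzell, N. Pancotti, E. Campbell, F. Brandão. Mind the gap: achieving a super-Grover quantum speedup by jumping to the end. STOC, 2023.

[3] F. Le Gall, S. Tamaki. Dequantizing short-path quantum algorithms. arXiv:2604.12131, 2026.

[4] A. Lincoln, A. Yedidia. Faster random $k$-CNF satisfiability. arXiv:1903.10618, 2019.

[5] G. Ben Arous, A. Jagannath. Spectral gap estimates in mean field spin glasses. *Commun. Math. Phys.*, 2018.

[6] A. Kouraich, S. Warzel. Lower bound on the mixing time of $p$-spin glasses. arXiv:2605.14681, 2026.

[7] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. FOCS, 2022.

[8] L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.

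[9] A. Brandenberger, I. Doron-Arad, E. Mossel. Genetic algorithms with optimization guided operators. arXiv:2606.12279, 2026.

[10] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *J. ACM*, 2018.

[11] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[12] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.*, 1962.

[13] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.

[14] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.

[15] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[16] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

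[17] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

# Supplementary Information

## Supplementary Tables

**Table S1: Notation**

| Expression | Meaning |
|---|---|
| $N$, $K$ | Number of bits and order of the cost function |
| $F$, $H=-F/\sqrt N$ | Cost and fitness |
| $G$ | Standard Gaussian vector that generates $F$ |
| $H_v$, $T_v$ | Fitness and symmetric tensor generated by $v$ |
| $n$, $M$ | Selections (or exact evaluations) per run, and expected total evaluations |
| $\theta$, $\theta_*$ | Target fitness, and $\sqrt{2\log2}$ |
| $s(\beta)$ | Entropy of a $\pm1$ variable with variance $\beta$ |
| $\Sigma_\beta(y)$ | Hamming sphere about $y$ with $e^{Ns(\beta)+o(N)}$ states |

## Supplementary Methods

### S1. Derivation of (R1)–(R3)

Let $v=\mathbb E[G\mid\omega]$. For every fixed vector $f$, Jensen's inequality gives $\mathbb Ee^{\langle f,v\rangle}\le e^{\|f\|^2/2}$. Hence
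$$\mathrm{Prob}[|\langle f,v\rangle|>\tau]\le2e^{-\tau^2/(2\|f\|^2)}.\tag{S1}$$

For (R1), combine (S1) with (1) and a union bound over $X$. The failure probability is at most $2^{N+1}e^{-\Omega(N^{3/2})}$.

For (R2), put $p=\max(r,a,1)$. The expression is a multilinear form in at most $K$ unit arguments, each of dimension at most $N^p$. Take a $1/(2K)$-net for each argument. The product of the nets has at most $(1+4K)^{KN^p}$ elements, and the supremum of the form is at most twice its maximum on this product. Each value has the form $\langle f,v\rangle$ with $\|f\|^2\le1/N$. By (S1), the maximum exceeds $KN^{(p-1)/2}$ with probability at most
$$2\exp\big(-N^p[K^2/2-K\log(1+4K)]\big)\le2e^{-12N}\qquad(K\ge10).$$

For (R3), the symmetrization of $u^{\otimes(K-j)}\otimes u'^{\otimes j}$ has squared norm $\binom Kj^{-1}$ when $u,u'$ are orthonormal. Thus $\binom Kj^{1/2}T[u^{K-j},u'^{\,j}]=\langle f,v\rangle$ with $\|f\|^2=1/N$. The orthonormal pairs have a $2^{-K}$-net consisting of at most $2^{(2K+4)N}$ such pairs. By (S1), all the values on this net are at most $K$ in absolute value, except with probability $2e^{-12N}$. By (R2) with $r=a=0$, passing from the net to an arbitrary pair adds at most
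$$2^{K/2}\cdot K2^{-K}\cdot2K\le K .$$

Summing over the finitely many choices of $r$, $a$, and $j$ gives a total failure probability below $e^{-6N}$ for large $N$.

### S2. Derivation of the criterion

Fix $t>0$ and put $\sigma=\sqrt{tN}$. Observe $y=\sigma w+\xi$, where $\xi$ is an independent standard Gaussian vector in $\mathbb R^N$, and let $\hat w=\mathbb E[w\mid y]$. Since $I(x;y)\le\sigma^2\,\mathbb E\|w\|^2/2\le tN/2$, inequality (4) gives
$$\mathbb E\|\hat w\|^2\le\frac t{2\gamma}.\tag{S2}$$

Define the symmetric Hermite tensors by
$$e^{\langle u,y\rangle-\|u\|^2/2}=\sum_{l\ge0}\frac{\langle\mathrm{He}_l(y),u^{\otimes l}\rangle}{l!}.$$
For any symmetric tensor $Z$ of order $l$, this generating function yields the standard identities
$$\langle Z,\mathrm{He}_l(\sigma w+\xi)\rangle=\sum_{i=0}^l\binom li\sigma^{l-i}\langle Z[w^{l-i}],\mathrm{He}_i(\xi)\rangle,\qquad\mathbb E\langle Z,\mathrm{He}_l(\xi)\rangle^2=l!\,\|Z\|^2,$$
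as well as $\mathbb E[\mathrm{He}_l(y)\mid w]=\sigma^lw^{\otimes l}$. Conditioning first on $w$ and then on $y$, we obtain
$$\begin{aligned}
\mathbb E\,P[w^d]&=\sigma^{1-d}\,\mathbb E\langle P,\,w\otimes\mathrm{He}_{d-1}(y)\rangle\\
&=\sigma^{1-d}\,\mathbb E\langle P,\,\hat w\otimes\mathrm{He}_{d-1}(y)\rangle\\
&=\sum_{i=1}^d\binom{d-1}{i-1}\sigma^{1-i}\,\mathbb E\langle P[w^{d-i}],\,\hat w\otimes\mathrm{He}_{i-1}(\xi)\rangle .
\end{aligned}$$
Because $\xi$ is independent of $w$, the vector obtained by contracting $P[w^{d-i}]$ with $\mathrm{He}_{i-1}(\xi)$ has mean squared norm $(i-1)!\,\mathbb E\|P[w^{d-i}]\|^2$. The Cauchy–Schwarz inequality and (S2) now give
$$|\mathbb E\,P[w^d]|\le\sqrt{\frac t{2\gamma}}\ \sum_{i=1}^d\binom{d-1}{i-1}\sqrt{\frac{(i-1)!\ \mathbb E\|P[w^{d-i}]\|^2}{(tN)^{i-1}}} .$$
Under (7), the terms with $i\ge2$ vanish as $N\to\infty$. The term with $i=1$ is at most $C\sqrt t$, with $C$ independent of $t$ and $N$. Letting $N\to\infty$ and then $t\to0$ proves the criterion.
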